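# Dimension-dependent inertia thresholds for a forward–backward algorithm with linesearch

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kankam, Cholamjiak and Cholamjiak combined a linesearch forward–backward step with a Tseng step and analyzed the method under summable inertia. We study constant inertia $\beta$ for solvable convex problems in $\mathbb R^d$ with Lipschitz gradient, when the parameter $\rho$ of the Tseng step is at most $3/5$. Let $\tau\in(0,1/3)$ solve $\tau(1+\tau)=(1-2\delta)(1-\tau)^2$, where $\delta$ is the linesearch tolerance. We prove convergence for $\beta\le\tau+cd^{-4/3}$, with $c>0$ independent of the problem. If backtracking never reduces the trial step by more than a factor $\kappa$, we also prove convergence for $\beta\le\tau+c(d\log\log 16\kappa)^{-2/3}$. Conversely, for every $\beta\in[\tau+Cd^{-2/3},1/2]$ we construct a strongly convex problem, with $\kappa\le\exp(d^2)$, on which the iterates do not converge. Thus the exponent $2/3$ is exact when $\exp(d^2)\le\kappa\le\exp\exp(d^{o(1)})$. For unrestricted $\kappa$, a gap between the exponents $4/3$ and $2/3$ remains.

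**Keywords:** inertial technique, linesearch, Tseng's method, dimension dependence, counterexample

**MSC 2020:** 65K05, 90C25, 90C30

## 1 Introduction and preliminaries

We consider the problem

$$\min\{F(k):=f(k)+g(k):k\in\mathbb R^d\},\tag{1.1}$$

where $f$ is convex and differentiable and $g$ is proper, convex and lower semicontinuous. The forward–backward method [2] moves from $x$ to

$$p(\alpha)=\operatorname{prox}_{\alpha g}(x-\alpha\nabla f(x)).$$

In 2000, Tseng [3] added a correction that uses a second gradient. In 2016, Bello Cruz and Nghia [4] selected $\alpha$ as the largest of $\sigma,\sigma\theta,\sigma\theta^2,\dots$ such that

$$\alpha\|\nabla f(p(\alpha))-\nabla f(x)\|\le\delta\|p(\alpha)-x\|.\tag{1.2}$$

Kankam, Cholamjiak and Cholamjiak [1] joined these two steps with an inertial extrapolation in their algorithm IMFBS. Their theorem requires summable inertial parameters and linesearch steps bounded away from zero. We ask how large a constant inertial parameter $\beta$ can be.

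Large inertia is known to be admissible in convex minimization when the step sizes are constant, monotone or coupled to the inertia [5,9,10]. The linesearch in [1] restarts from $\sigma$ at every iteration and gives no such control. In 2001, Alvarez and Attouch [6] showed that the inertial proximal algorithm converges for $\beta<1/3$ with arbitrary steps bounded away from zero. Their argument has been extended to Tseng's method [8] and to families of quasi-nonexpansive maps [7]. For a step that decreases the squared distance to a solution by $\nu$ times its squared length, the resulting condition is $\beta(1+\beta)<\nu(1-\beta)^2$; see [7, (18)]. Rule (1.2) gives $\nu=1-2\delta$, so we define $\tau\in(0,1/3]$ by

$$\tau(1+\tau)=\nu(1-\tau)^2,\qquad \nu=1-2\delta.\tag{1.3}$$

These conditions do not involve the dimension. In this work, we show that the threshold of IMFBS does. For $\rho\le3/5$, it is strictly larger than $\tau$ in every $\mathbb R^d$, uniformly over all problems, and the excess decays polynomially in $d$. The same holds for the constant $1/3$ of [6] in convex minimization. We are not aware of earlier bounds of this kind.

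Our convergence proof uses the elliptical potential argument from online learning [13]. It also uses the mean width argument for self-contracted curves, due to Manselli and Pucci [14] and extended to almost acute cones in [15]. Cycles were used to disprove convergence of momentum methods in [11,12].

We write $\mathbb B$ for the closed unit ball and use two known facts:

- For $x\in\operatorname{dom}g$, the distance $\|p(\alpha)-x\|$ is nondecreasing in $\alpha$ [4].
- Every convex body $G\subset\mathbb R^d$ satisfies $\operatorname{vol}(G-G)\le4^d\operatorname{vol}G$ [16].

## 2 Main theorems

From now on, (1.1) has a solution and $\nabla f$ is Lipschitz continuous. The following is the algorithm of [1] with constant inertia.

**Algorithm 2.1.** Fix $\sigma,\mu_1>0$, $\theta,\rho\in(0,1)$, $\delta\in(0,1/2)$, $\beta\ge0$ and $k^0=k^1$. For $n\ge1$:

**Step 1.** Set $x^n=k^n+\beta(k^n-k^{n-1})$.

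**Step 2.** Find $\alpha_n$ by the linesearch (1.2) at $x=x^n$, and set $p^n=p(\alpha_n)$.

**Step 3.** Set $r^n=\operatorname{prox}_{\mu_ng}(p^n-\mu_n\nabla f(p^n))$.

**Step 4.** Set $k^{n+1}=r^n+\mu_n(\nabla f(p^n)-\nabla f(r^n))$ and

$$\mu_{n+1}=\min\left\{\mu_n,\frac{\rho\|p^n-r^n\|}{\|\nabla f(p^n)-\nabla f(r^n)\|}\right\},$$

with $\mu_{n+1}=\mu_n$ if the denominator vanishes.

**Remark 2.2.** If $L_f$ is a Lipschitz constant of $\nabla f$, then $\alpha_n\ge\min\{\sigma,\theta\delta/L_f\}$ and $\mu_n\ge\min\{\mu_1,\rho/L_f\}$. Hence $\mu_n/\mu_{n+1}\to1$, and every run satisfies $\alpha_n\ge\sigma/\kappa$ for some finite $\kappa\ge1$.

**Theorem 2.3.** *Let $\rho\le3/5$. There is $c>0$, depending only on $\delta$, with the following property. If $\alpha_n\ge\sigma/\kappa$ for all $n$ and*

$$\beta\le\tau+c\,(d\Lambda)^{-2/3},\qquad\Lambda=\min\{d,\log\log(16\kappa)\},$$

*then $(k^n)$ converges to a minimizer of $F$. In particular, every run converges if $\beta\le\tau+cd^{-4/3}$.*

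**Theorem 2.4.** *For any $\sigma,\mu_1,\theta,\rho,\delta$ as in Algorithm 2.1, there is $C$ with the following property. If $\tau+Cd^{-2/3}\le\beta\le1/2$, then there exist on $\mathbb R^d$ a strongly convex $C^\infty$ function $f$ with Lipschitz gradient, a Lipschitz convex function $g$, and a point $k^0=k^1$ such that $\alpha_n\ge\sigma e^{-d^2}$ for all $n$ and $(k^n)$ does not converge.*

Let $\beta(d,\kappa)$ be the infimum of those $\beta$ for which some run in $\mathbb R^d$ with $\inf_n\alpha_n\ge\sigma/\kappa$ fails to converge to a minimizer. The two theorems give the following.

**Corollary 2.5.** *Let $\rho\le3/5$. For all large $d$ and all $\kappa\in[e^{d^2},\infty]$,*

$$c\,\bigl(d\min\{d,\log\log(16\kappa)\}\bigr)^{-2/3}\le\beta(d,\kappa)-\tau\le Cd^{-2/3}.$$

*In particular, $\beta(d,\kappa)=\tau+d^{-2/3+o(1)}$ if also $\log\log\kappa=d^{o(1)}$.*

Theorem 2.4 is proved in Section 3. For Theorem 2.3 we need two counting lemmas. They adapt the arguments of [13] and [14,15], and we claim no novelty for them.

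**Lemma 2.6.** *Let $z_n,w_n\in\mathbb B\subset\mathbb R^d$ satisfy $\langle z_n,w_n\rangle\ge c_0>0$ and $\sum_{t\le n}|\langle z_t,w_n\rangle|\le B$ for $1\le n\le N$. Then $N\le4c_0^{-4}dB$.*

**Proof.** Put $A_n=BI+\sum_{t\le n}z_tz_t^{\top}$. Then $\langle A_nw_n,w_n\rangle\le2B$, so the Cauchy–Schwarz inequality gives

$$\frac{c_0^2}{2B}\le\langle A_n^{-1}z_n,z_n\rangle=1-\frac{\det A_{n-1}}{\det A_n}\le\log\frac{\det A_n}{\det A_{n-1}}.$$

Summing and using $\det A_N\le(B+N/d)^d$, we get

$$\frac{c_0^2N}{2B}\le d\log\Bigl(1+\frac N{dB}\Bigr)\le d\sqrt{\frac N{dB}}.\qquad\square$$

**Lemma 2.7.** *Let $y_1,\dots,y_N\in\mathbb R^d$ have mutual distances in $[1,\Delta]$. Suppose that*

$$\langle y_j-y_i,y_l-y_i\rangle\ge-\frac1{4d}\|y_j-y_i\|\|y_l-y_i\|\qquad(i<j<l).$$

*Then $N\le1+6\sqrt d\,12^d\Delta$.*

**Proof.** Put $\lambda=1/(4d)$ and fix $i<N$. Let $Q$ be the convex hull of the unit vectors in the directions $y_j-y_i$, $j>i$. By Carathéodory's theorem, $\|q\|^2\ge\frac1{d+1}-\lambda\ge\lambda$ on $Q$. Hence there is a unit vector $\xi_0$ with $\langle\xi_0,q\rangle\ge\sqrt\lambda$ on $Q$.

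Let $\mathcal C$ be the cone generated by $Q$, and let $\mathcal C^*=\{\xi:\langle\xi,q\rangle\ge0\text{ for all }q\in Q\}$. Any $w\in\mathcal C\cap\mathbb B$ equals $tq$ with $q\in Q$ and $0\le t\le\lambda^{-1/2}$, so $w+\xi_0\in\mathcal C^*$. By Moreau's decomposition, every point of $\mathbb B$ has the form

$$w^*-w=(w^*+\xi_0)-(w+\xi_0),\qquad w^*\in\mathcal C^*\cap\mathbb B,\quad w\in\mathcal C\cap\mathbb B.$$

Thus $G=\mathcal C^*\cap2\mathbb B$ satisfies $G-G\supset\mathbb B$, and $\operatorname{vol}G\ge4^{-d}\operatorname{vol}\mathbb B$.

The functions $h_i(\xi)=\min_{j\ge i}\langle\xi,y_j\rangle$ are nondecreasing in $i$. On $G+\xi_0\subset3\mathbb B$ we have $h_{i+1}-h_i\ge\sqrt\lambda$, while $h_N-h_1\le3\Delta$ on $3\mathbb B$. Integration over $3\mathbb B$ gives $(N-1)\sqrt\lambda\,4^{-d}\le3^{d+1}\Delta$. □

In the rest of this section, $c$ and $C$ are positive constants depending only on $\delta$. We assume $\rho\le3/5$ and $\varepsilon:=\max\{\beta-\tau,0\}\le\tau^2/8$. In particular, $\beta\le\min\{1/2,2\tau\}$. Put

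$$v_n=k^{n+1}-k^n,\quad z_n=x^n-p^n,\quad s_n=p^n-r^n,\quad e_n=k^{n+1}-r^n,\quad q_n=s_n-e_n,$$

$$F_n=F(r^n),\qquad\ell_n=\|v_n\|+\|s_n\|,\qquad\omega_n=\|v_n-v_{n-1}\|+\|s_n\|.$$

Steps 3 and 4 give $q_n\in\mu_n\partial F(r^n)$, and monotonicity of $\nabla f$ gives $\langle e_n,s_n\rangle\ge0$. Also $\|e_n\|\le\rho(\mu_n/\mu_{n+1})\|s_n\|$. So there is $n_0$ such that

$$\|e_n\|\le\tfrac58\|s_n\|,\qquad\|q_n\|\le\tfrac65\|s_n\|\qquad(n\ge n_0).\tag{2.1}$$

We consider only such $n$. Then $\mu_n(F(p^n)-F_n)\ge\langle q_n,s_n\rangle\ge0$.

For $u\in\operatorname{dom}g$, define

$$S_n(u)=\|x^n-u\|^2-\|p^n-u\|^2-\nu\|z_n\|^2=2\langle z_n,p^n-u\rangle+2\delta\|z_n\|^2.$$

Convexity gives

$$\begin{aligned}g(u)&\ge g(p^n)+\langle z_n/\alpha_n-\nabla f(x^n),u-p^n\rangle,\\ f(u)&\ge f(p^n)+\langle\nabla f(p^n),z_n\rangle+\langle\nabla f(x^n),u-x^n\rangle.\end{aligned}$$

Adding these and using (1.2), as in [1,4], we obtain

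$$S_n(u)\ge2\alpha_n(F(p^n)-F(u))\ge2\alpha_n(F_n-F(u)).\tag{2.2}$$

The choice $u=r^{n-1}$ yields

$$2\alpha_n(F_{n-1}-F_n)\ge\|v_n+q_n+e_{n-1}\|^2-\|\beta v_{n-1}+e_{n-1}\|^2.\tag{2.3}$$

Call $u$ *admissible on $[i,j]$* if $F(u)\le F_n$ for $i\le n\le j$. Put

$$m=\nu(1-\tau)=\frac{\tau(1+\tau)}{1-\tau}\le\frac23,\qquad\Gamma_n(u)=\mu_n(F_n-F(u)),$$

and define $E_n(u)$ by

$$(1-\beta)E_n(u)=\|k^{n+1}-u\|^2-\beta\|k^n-u\|^2+m\|v_n\|^2+\tfrac34m\|s_n\|^2+2m\Gamma_n(u).$$

**Lemma 2.8.** *If $F(u)\le F_n$, then*

$$E_n(u)\ge c(\|r^n-u\|+\ell_n)^2,\qquad\bigl|E_n(u)-\|r^n-u\|^2\bigr|\le C\ell_n(\|r^n-u\|+\ell_n).\tag{2.4}$$

*If $n>n_0$ and $u$ is admissible on $[n-1,n]$, then, with $C_0=C_0(\delta)$,*

$$E_n(u)+S_n(u)+c\,\omega_n^2\le E_{n-1}(u)+C_0\varepsilon\|v_{n-1}\|^2.\tag{2.5}$$

**Proof.** We have

$$\|k^{n+1}-u\|^2-\beta\|k^n-u\|^2=(1-\beta)\Bigl\|r^n-u+e_n+\frac\beta{1-\beta}v_n\Bigr\|^2-\frac\beta{1-\beta}\|v_n\|^2.$$

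Moreover, $m-\frac\beta{1-\beta}\ge\tau^2-4\varepsilon\ge\tau^2/2$ and $0\le\Gamma_n(u)\le\|q_n\|\|r^n-u\|$. This proves (2.4).

For (2.5), write $v=v_{n-1}$ and $y=v_n+q_n$, so that $z_n=\beta v-y$. Then

$$\begin{aligned}\|x^n-u\|^2&=(1+\beta)\|k^n-u\|^2-\beta\|k^{n-1}-u\|^2+\beta(1+\beta)\|v\|^2,\\ \|p^n-u\|^2&=\|x^n-u\|^2-\nu\|y-\beta v\|^2-S_n(u),\\ \|k^{n+1}-u\|^2&\le\|p^n-u\|^2-(\|s_n\|^2-\|e_n\|^2).\end{aligned}$$

The last line uses $\langle q_n,r^n-u\rangle\ge0$. Since $\mu_n\le\mu_{n-1}$, we also have

$$\begin{aligned}2\Gamma_n(u)-2\Gamma_{n-1}(u)&\le2\langle q_n,r^n-r^{n-1}\rangle\\&=\|y\|^2-\|v_n\|^2-(\|s_n\|^2-\|e_n\|^2)+2\langle q_n,e_{n-1}\rangle.\end{aligned}$$

By (2.1), $2\langle q_n,e_{n-1}\rangle\le\frac34(\|s_n\|^2+\|s_{n-1}\|^2)$ and $\|s_n\|^2-\|e_n\|^2\ge\frac{39}{64}\|s_n\|^2$. Since $\frac32m-\frac{39}{64}(1+m)\le-\frac1{64}$, these relations combine to

$$\begin{aligned}&(1-\beta)(E_n(u)-E_{n-1}(u))+S_n(u)+\tfrac1{64}\|s_n\|^2\\&\qquad\le(\beta(1+\beta)-m)\|v\|^2+m\|y\|^2-\nu\|y-\beta v\|^2\\&\qquad=(\psi(\beta)-m)\|v\|^2-\nu\tau\|y-(\beta/\tau)v\|^2\\&\qquad\le(\psi(\beta)-m+|\beta-\tau|)\|v\|^2-\tfrac12\nu\tau\|y-v\|^2,\end{aligned}$$

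where $\psi(\beta)=\beta(1+\beta)+m\beta^2/\tau$. As $\psi(\tau)=m$ and $\psi'\ge1$, the last coefficient of $\|v\|^2$ is at most $C\varepsilon$. Finally, $\omega_n\le\|y-v\|+3\|s_n\|$ and $S_n(u)\ge0$, so (2.5) follows. □

**Proof of Theorem 2.3.** We find $K=C(d\Lambda)^{2/3}$ such that, if $C_0\varepsilon K\le1$, then

$$\sum_{n=i}^j\|v_n\|^2\le KE_i(u)\quad\text{whenever }n_0\le i\le j\text{ and }u\text{ is admissible on }[i,j].\tag{2.6}$$

We use induction on $j-i$. No constant below depends on $K$. The case $i=j$ follows from (2.4).

Fix $i<j$ and $u$. If $[i',j']\subset[i,j]$ and $u'$ is admissible on $[i',j']$, then (2.5) and the induction hypothesis give

$$E_{j'}(u')+\sum_{n=i'+1}^{j'}\bigl(S_n(u')+c\,\omega_n^2\bigr)\le E_{i'}(u')+C_0\varepsilon\sum_{n=i'}^{j'-1}\|v_n\|^2\le2E_{i'}(u').\tag{2.7}$$

*Step 1: regular indices.* Let $M=\lceil(d\Lambda)^{1/3}\rceil\le d$. Call $n$ *regular* if $i+M<n\le j-M$ and

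$$\sum_{|t-n|\le M}\omega_t+\sqrt{S_{n+1}(u)}<\frac{\|v_n\|}{100}.$$

At most $2M+1$ indices fail the first condition, and each has $\|v_n\|^2\le CE_i(u)$ by (2.4) and (2.7). Every other irregular index satisfies $\|v_n\|^2\le CM\sum_{|t-n|\le M}\omega_t^2+CS_{n+1}(u)$. By (2.7),

$$\sum_{n\text{ irregular}}\|v_n\|^2\le CM^2E_i(u).\tag{2.8}$$

Let $n$ be regular and $V=\|v_n\|$. For $|t-n|\le M$, both $\|v_t-v_n\|$ and $\|s_t\|$ are at most $V/100$. Consequently,

$$\|r^{n\pm M}-r^n\mp Mv_n\|\le0.03MV,\qquad\|z_n+(1-\beta)v_n\|\le0.02V,\tag{2.9}$$

and (2.3) gives

$$2\alpha_t(F_{t-1}-F_t)\ge V^2/2\qquad(n-M<t\le n+M).\tag{2.10}$$

*Step 2: descending groups.* The *parent* of $n\in[i,j]$ is the largest $a\in[i,n)$ with $F_a\le F_n$, if there is one. Indices with the same parent form a group, and those without a parent form one further group. If $n<n'$ lie in one group, then $r^{n'}$ is admissible on $[n,n']$.

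For a group with parent $a$ and last index $j'$, let $D$ be the diameter of $\{r^t:a\le t\le j'\}$. For the parentless group, take $a=i$ in this definition. That group has $D^2\le CE_i(u)$ by (2.4) and (2.7).

For any other group, $r^a$ is admissible on $[a,j']$, so $D^2\le CE_a(r^a)\le C\ell_a^2$. Also $F_{a+1}\ge F_a$, so (2.3) gives $\ell_a\le C(\omega_{a+1}+\|s_a\|)$. Summing and applying (2.7), we obtain

$$\sum_{\text{groups}}D^2\le CE_i(u).\tag{2.11}$$

Fix a group containing a regular index. By (2.10), each of its regular indices satisfies $a<n-M$. Hence $\|v_n\|\le2D/M$ by (2.9). For $l\ge0$, put $h=2^{1-l}D/M$, and let $I$ be the set of regular indices of the group with $h/2<\|v_n\|\le h$. We bound $|I|$ in three ways.

*Step 3: a bound linear in $d$.* Suppose that $I'\subset I$ is nonempty and $\{r^n:n\in I'\}$ has diameter at most $\Delta$, where $\Delta\ge Mh$. We claim that

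$$|I'|\le\frac{Cd\Delta^2}{Mh^2}.\tag{2.12}$$

Let $n_1=\min I'$ and $n\in I'$. By (2.10), both $r^n$ and $r^{n+M}$ are admissible on $[n_1-1,n]$. By (2.4), $E_{n_1-1}$ is at most $C\Delta^2$ at both points.

Put $w_n=(r^n-r^{n+M})/M$. For $n_1\le t\le n$, the numbers $S_t(r^{n+M})$ and $S_t(r^n)$ are nonnegative and their difference is $2M\langle z_t,w_n\rangle$. So (2.7) gives

$$2M\sum_{t=n_1}^n|\langle z_t,w_n\rangle|\le\sum_{t=n_1}^n\bigl(S_t(r^n)+S_t(r^{n+M})\bigr)\le C\Delta^2.$$

By (2.9), $\|z_n\|,\|w_n\|\le2h$ and $\langle z_n,w_n\rangle\ge h^2/10$. Lemma 2.6, applied to $z_n/(2h)$ and $w_n/(2h)$ for $n\in I'$, proves (2.12). Taking $\Delta=2D$, we get

$$|I|h^2\le CdD^2/M.\tag{2.13}$$

*Step 4: a bound for very short steps.* Let $n<n'<n''$ lie in $I$. Apply the first inequality of (2.7) on $[n,n']$ with $u'=r^{n''}$, and bound its last sum by the induction hypothesis at the point $r^{n'}$. This gives

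$$E_{n'}(r^{n''})\le E_n(r^{n''})+E_n(r^{n'}).$$

By (2.4) and the cosine law,

$$\langle r^{n'}-r^n,r^{n''}-r^n\rangle\ge-Ch\bigl(\|r^{n'}-r^n\|+\|r^{n''}-r^n\|+h\bigr).$$

Choose a maximal subset of $I$ whose points $r^n$ are $C'dh$-separated, where $C'=C'(\delta)\ge1$ is large. After rescaling, these points satisfy the hypotheses of Lemma 2.7. By (2.12), a ball of radius $C'dh$ contains $r^n$ for at most $Cd^3$ indices $n\in I$. Therefore

$$|I|\le Cd^3\bigl(1+12^dD/h\bigr)\le C\,13^dD/h.\tag{2.14}$$

*Step 5: a bound in terms of $\kappa$.* Put $G_n=F_n-F(u)\ge0$. For $n\in I$, regularity, (2.2) and (2.10) give

$$2\alpha_{n+1}G_{n+1}\le10^{-4}\|v_n\|^2,\qquad2\alpha_{n+1}G_n\ge\|v_n\|^2/2.$$

Thus $G_n\ge h^2/(16\sigma)$, and every later $n'\in I$ satisfies

$$G_{n'}\le G_{n+1}\le\min\{G_n/3,\ \kappa h^2/(16\sigma)\}.$$

It follows that $3^{|I|-2}\le\kappa$, and hence

$$|I|\le\log(16\kappa).\tag{2.15}$$

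*Step 6: summation.* For $l\le4\Lambda$ we use (2.13). For $l>4\Lambda$ we use (2.14) if $\Lambda=d$, and (2.15) otherwise. In either case, the terms $|I|h^2$ with $l>4\Lambda$ sum to at most $CD^2/M$. The regular indices of the group therefore contribute at most $Cd\Lambda D^2/M$. With (2.8) and (2.11), this yields

$$\sum_{n=i}^j\|v_n\|^2\le C\Bigl(M^2+\frac{d\Lambda}M\Bigr)E_i(u)\le C(d\Lambda)^{2/3}E_i(u).$$

This fixes $K$ and completes the induction. The conditions on $\varepsilon$ hold when the constant $c$ in the theorem is small enough.

Now let $u$ be any minimizer. By (2.6), $\sum\|v_n\|^2<\infty$. By (2.5), $E_n(u)$ converges, $S_n(u)\to0$ and $\ell_n\to0$. Hence $\|r^n-u\|$ converges by (2.4), and $F_n\to\min F$ by (2.2). The bounded sequence $(r^n)$ has a cluster point, which is a minimizer by lower semicontinuity. Taking it as $u$, we get $r^n\to u$, and so $k^{n+1}=r^n+e_n\to u$. □

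## 3 Nonconvergent examples

The construction has three parts. We first find a planar motion that starts at rest, ends almost at rest, and slightly increases the distance to the origin. We repeat it in new directions and close it into a cycle. We then build $f$ and $g$ so that the algorithm follows this cycle. The auxiliary notation of Section 2 is not retained.

**Lemma 3.1.** *There are absolute constants $C_1,M_0$ with the following property. If $M\ge M_0$ is an integer and $\tau+C_1M^{-2}\le\beta\le1/2$, then there are complex numbers $w_{-1}=w_0=1$ and $w_n,\xi_n,A_n,B_n$, $n\ge1$, such that:*

(a) *$\xi_n=w_{n-1}+\beta(w_{n-1}-w_{n-2})=w_n+A_n+B_n$ and $|A_n|\le\delta|\xi_n-w_n|$;*

(b) *$A_n$ and $B_n$ are nonnegative multiples of $-\mathrm i\xi_n$ and $-\mathrm iw_n$, respectively;*

(c) *the points $w_0,\xi_1,w_1,\xi_2,\dots$ lie within $1/4$ of $1$, have real parts at most $1$, and have nondecreasing arguments;*

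(d) *$|w_{2M}-w_{2M-1}|\le2^{-M}$ and $|w_{2M}|\ge1+M^{-3}$.*

**Proof.** Put $\delta'=\delta(1-M^{-2})$. Let $t_n=\min\{n,M-n\}/(4M^2)$ for $0\le n\le M$, and $t_n=0$ afterwards. Define $\xi_n$ by the first equality in (a), and set

$$A_n=-\mathrm i\delta't_n\frac{\xi_n}{|\xi_n|},\qquad\varphi_n=\arcsin\frac{(1-\delta')t_n}{|\xi_n-A_n|},\qquad w_n=(\xi_n-A_n)e^{\mathrm i\varphi_n}\cos\varphi_n.$$

Then $B_n:=\xi_n-A_n-w_n=-\mathrm i(1-\delta')t_nw_n/|w_n|$, which gives (b).

With $U_n=w_n-w_{n-1}$ and $Z_n=A_n+B_n$, we have $U_n=\beta U_{n-1}-Z_n$ and $|Z_n|\le t_n$. Inductively, $\sum|U_n|\le1/8$ and $|U_n|\le1/(4M)$. So the recursion is well defined and stays within $1/4$ of $1$.

By construction, $\arg w_n\ge\arg\xi_n$. Also $\operatorname{Im}(\xi_{n+1}\overline{w_n})=\beta\operatorname{Im}(w_n\overline{w_{n-1}})$, so the arguments are nondecreasing. Hence $\operatorname{Re}Z_n\ge0$ and $\operatorname{Re}U_n\le0$, which proves (c).

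We have $\arg w_n-\arg\xi_n\le2t_n\le1/(4M)$. Thus $(1-M^{-2})t_n\le|Z_n|\le t_n$, which completes (a). It also gives $Z_n=-\mathrm it_nw_n/|w_n|+O(M^{-2})$. Therefore $|Z_n-Z_{n-1}|=O(M^{-2})$, where $Z_0=0$. Since $Z_n=0$ for $n\ge M$, the recursion for $U_n$ yields $\sum|U_n-U_{n-1}|^2=O(M^{-3})$. Consequently,

$$(1-\beta)^2\sum|U_n|^2=\sum|Z_n|^2-\beta\sum|U_n-U_{n-1}|^2=\sum t_n^2+O(M^{-3}).$$

Since $\xi_n-A_n=w_n+B_n$, Pythagoras' theorem gives $|w_n|^2=|\xi_n|^2-(1-2\delta')t_n^2$. Here

$$|\xi_n|^2=(1+\beta)|w_{n-1}|^2-\beta|w_{n-2}|^2+\beta(1+\beta)|U_{n-1}|^2.$$

Summing over $n$, with $w_\infty=\lim w_n$, we find

$$(1-\beta)(|w_\infty|^2-1)=\left(\frac{\beta(1+\beta)}{(1-\beta)^2}-\nu\right)\sum t_n^2+O(M^{-3}).$$

The factor in large parentheses is at least $\beta-\tau\ge C_1M^{-2}$, and $\sum t_n^2$ has order $1/M$. Finally, $|U_{2M}|$ and $|w_\infty-w_{2M}|$ are at most $2^{-M}$. This proves (d) for large $C_1$ and $M_0$. □

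Let $P_1,\dots,P_L$ be points indexed cyclically, with $P_L=0$. Write

$$X_n=P_{n-1}+\beta(P_{n-1}-P_{n-2}),\qquad X_n-P_n=a_n+b_n.$$

For $0<\eta\le1\le D$, we call these data an *$(\eta,D)$-cycle* if the $2L$ points $P_n,X_n$ are distinct, all of $P_n,X_n,a_n,b_n$ have norm at most $D$, and the following hold for $1\le n\le L$:

(i) $\|a_n\|+\eta\le\delta\|X_n-P_n\|$;

(ii) $\langle b_n,P_j-P_n\rangle\le-\eta$ for $n<j\le L$, and $\langle b_L,P_1\rangle\le-\eta$;

(iii) either $a_n=0$, or $\langle a_n,Y-X_n\rangle\le-\eta$ for all $Y\in\{P_n,\dots,P_L,X_{n+1},\dots,X_L\}$.

**Lemma 3.2.** *Let $\beta$ be as in Lemma 3.1, with $M$ large in terms of $\delta$. Then there is an $(\eta,D)$-cycle in dimension $O(M^3)$ with $L=O(M^4)$, $D=O(1)$ and $1/\eta=O(M^8)$. The implied constants depend only on $\delta$.*

**Proof.** Put $\lambda=|w_{2M}|$ and $T=8/\beta$. Let $J$ be least with $\lambda^J\ge2(T+5)$. Then $J=O(M^3)$ and $\lambda^J=O(1)$. Put $N=2MJ$.

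Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_J,\mathbf u$. Starting from $Q_0=\mathbf e_0$, define similarities $\Pi_j$ of the complex plane into their span, and points $Q_j$, by

$$\Pi_j(x+\mathrm iy)=xQ_{j-1}+y\lambda^{j-1}\mathbf e_j,\qquad Q_j=\Pi_jw_{2M}\qquad(1\le j\le J).$$

Thus $\|Q_j\|=\lambda^j$. For $n=2M(j-1)+l$ with $1\le l\le2M$, let $\bar P_n,\bar X_n,\bar a_n,\bar b_n$ be the images of $w_l,\xi_l,A_l,B_l$ under $\Pi_j$. We call this stage $j$. Also put $\bar P_{-1}=\bar P_0=\mathbf e_0$.

Every point of a stage after $j$ has the form $tQ_j+Y$, with $0\le t\le1$ and $Y\perp\mathbf e_0,\dots,\mathbf e_j$. So Lemma 3.1 gives the following facts:

- All $\bar P_n$ have nonnegative coordinates, and $\langle\bar P_n,\mathbf e_0\rangle\le1$.
- We have $\langle\bar a_n,\bar X_n\rangle=\langle\bar b_n,\bar P_n\rangle=0$.
- For $n'\ge n$, the products $\langle\bar a_n,\bar X_{n'}\rangle$, $\langle\bar a_n,\bar P_{n'}\rangle$ and $\langle\bar b_n,\bar P_{n'}\rangle$ are nonpositive.

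We use the $\mathbf u$-coordinate, called the height, to make these inequalities strict and to close the cycle. Put $\zeta_{-1}=-5$ and $\zeta_n=\zeta_{n-1}+\beta^n+1/N$ for $0\le n\le N$. Index the cycle by $-1,\dots,N+2$, and set

$$P_n=\bar P_n+\zeta_n\mathbf u\quad(-1\le n\le N),\qquad P_{N+1}=\tfrac12Q_J+T\mathbf u,\qquad P_{N+2}=0.$$

The heights increase strictly along

$$X_{-1},X_0,P_{-1},P_0,X_1,P_1,\dots,P_N,X_{N+1},P_{N+2},P_{N+1},X_{N+2},$$

so these points are distinct.

For $1\le n\le N$, put $s=(1-\beta)/N$ and $a_n=\bar a_n-\frac\delta2s\mathbf u$. Then

$$X_n=\bar X_n+(\zeta_n-s)\mathbf u+O(2^{-M}),\qquad b_n=\bar b_n-(1-\tfrac\delta2)s\mathbf u+O(2^{-M}).$$

The errors come from the velocity left at the end of a stage. Up to such an error, the components of $P_{N+1},P_{N+2},X_{N+1},X_{N+2}$ orthogonal to $\mathbf u$ are nonnegative multiples of $Q_J=\bar P_N$. Therefore each inner product in (ii) and (iii) is at most $-\frac\delta2s^2+O(2^{-M})$. Moreover,

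$$\delta^2\|X_n-P_n\|^2-\|a_n\|^2\ge\tfrac34\delta^2s^2-O(2^{-M}).$$

Since $N=O(M^4)$, conditions (i)–(iii) hold for these $n$ with $\eta$ of order $N^{-2}$.

For the four remaining indices, take $a_n=0$. In each case $\|b_n\|\ge1$, which gives (i). We check (ii).

- We have $b_{-1}=-\frac\beta2Q_J-\mathbf e_0-3\mathbf u$. Every later $P_j$ is at least $1$ higher than $P_{-1}$, so $\langle b_{-1},P_j-P_{-1}\rangle\le\frac\beta2+1-3<-1$.
- We have $b_0=\beta\mathbf e_0-(1+5\beta+1/N)\mathbf u$. Every later $P_j$ is at least $\beta$ higher than $P_0$, so $\langle b_0,P_j-P_0\rangle\le-\beta$.
- We have $b_{N+1}=\frac12Q_J-t\mathbf u+O(2^{-M})$ with $t\le T+5$. So $\langle b_{N+1},-P_{N+1}\rangle\le-5(T+5)+O(2^{-M})<-1$.
- We have $b_{N+2}=\frac{1-\beta}2Q_J+t\mathbf u$ with $t\ge T$. So $\langle b_{N+2},P_{-1}\rangle\le\frac12-5T<-1$. □

**Lemma 3.3.** *Let $0<\beta\le1/2$, and suppose that $\mathbb R^{d-2}$ contains an $(\eta,D)$-cycle of length $L$. Then there are functions $f,g$ with the regularity stated in Theorem 2.4 and a nonconvergent run of Algorithm 2.1 with $\alpha_n\ge\sigma(c\eta/D^2)^L$. Here $c>0$ depends only on $\sigma,\theta,\mu_1$.*

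**Proof.** *Step 1: the prescribed steps.* Put $\varrho=\eta/(8D)$. Let $q$ be the largest integer power of $\theta$ with $qD(1+2\sigma/\mu_1)\le\varrho/4$, and set $h_n=\sigma q^{L+1-n}$. With $\eta_n=\eta/2$ for $n<L$ and $\eta_L=0$, define on $\mathbb R^{d-2}$

$$g_0(z)=\max\left\{0,\max_n\frac{\eta_n+\langle b_n,z-P_n\rangle+\varrho\|z-P_n\|}{h_n}\right\},$$

$$\tilde f(z)=\max\left\{0,\max_{n:\,a_n\ne0}\frac{\eta/2+\langle a_n,z-X_n\rangle}{h_n}\right\}.$$

At $P_n$, the pieces of $g_0$ with smaller index are negative by (ii). Those with larger index are at most $3D^2q/h_n<\eta/(2h_n)$. Hence piece $n$ is active, and

$$h_n\partial g_0(P_n)\supset b_n+\varrho\mathbb B.\tag{3.1}$$

Similarly, by (iii), piece $n$ is the only active piece of $\tilde f$ near $X_n$ when $a_n\ne0$. Near $P_n$, and near $X_n$ when $a_n=0$, all pieces of index at most $n$ are negative. Let $f_0$ be the convolution of $\tilde f$ with a smooth probability density of sufficiently small support. It is convex, has bounded Hessian, and vanishes near $P_L=0$.

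Put $\gamma=\min\{\delta/\sigma,1/(2\mu_1)\}$ and $w=P_1/\|P_1\|$. For a small $\varepsilon>0$, which is chosen last, put $t_1=(1-\sigma\gamma)\varepsilon$ and $t_2=(1-\mu_1\gamma)t_1$. Take a smooth convex $\chi:\mathbb R\to\mathbb R$ with $\chi'=-\|P_1\|/\mu_1$ on $(-\infty,t_2]$ and $\chi'=0$ on $[t_1,\infty)$. Set

$$f_1(z)=f_0(z)+\tfrac\gamma2\|z\|^2+\chi(\langle w,z\rangle).$$

The gradient of the last two terms has norm at most $2D/\mu_1$ on $2D\mathbb B$. So there is $r_0\in(0,\varrho/8]$, independent of $\varepsilon$, such that the balls of radius $10r_0$ about the $2L$ points are disjoint and

$$\|h_n\nabla f_1-a_n\|\le\varrho/4\ \text{ on }X_n+10r_0\mathbb B,\qquad\|h_n\nabla f_1(P_n)\|\le\varrho/4.\tag{3.2}$$

*Step 2: two coordinates that control the linesearch.* Choose smooth functions $\phi_n$ with values in $[0,1]$ that equal $1$ on $(X_n+5r_0\mathbb B)\cup(P_n+\frac12r_0\mathbb B)$ and are supported in $(X_n+6r_0\mathbb B)\cup(P_n+r_0\mathbb B)$. Take pairwise nonparallel unit vectors $c_n\in\mathbb R^2$ and put $\Phi=\sum\phi_nc_n$. Then $\|\Phi\|\le1$, and $\|\Phi-c_n\|$ is bounded away from zero outside the support of $\phi_n$.

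On $\mathbb R^{d-2}\times\mathbb R^2$, define

$$f(z,y)=f_1(z)+K\iota\sum_{j=1}^2\Phi_j(z)\sin(y_j/\iota)+\tfrac A2\|y\|^2,\qquad g(z,y)=g_0(z)+2K\|y\|.$$

The constant $K$ is chosen in Step 4. Given $K$, choose $\iota>0$ so small that the $zz$ block of the Hessian of $f$ is at least $\frac\gamma2I$. The mixed block is bounded independently of $A$, and the $yy$ block is at least $(A-K/\iota)I$. So $f$ is strongly convex for large $A$, and its Hessian is bounded. These choices do not depend on $\varepsilon$.

Uniformly in $\varepsilon$, the gradient $\nabla f$ is bounded on bounded sets and

$$\nabla f(z,y)=(\nabla f_1(z),K\Phi(z))+O(\|y\|).\tag{3.3}$$

*Step 3: entering the cycle.* Start from $k^0=k^1=(\varepsilon w,0)$. By (ii), $g_0(tw)=0=\min g_0$ for small $t\ge0$. The first trial gives $p^1=(t_1w,0)$, and it is accepted because $\sigma\gamma\le\delta$. Then $r^1=(t_2w,0)$, and Step 4 of the algorithm gives

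$$k^2=(P_1,0)+O(\varepsilon),\qquad\mu_2=O(\varepsilon).$$

Since $(\mu_n)$ is nonincreasing and $g$ is Lipschitz, we have

$$k^{n+1}=p^n+O(\varepsilon)\quad\text{whenever }n\ge2\text{ and }\|p^n\|\le2D,\tag{3.4}$$

with a constant independent of $n$.

*Step 4: following the cycle.* Read the indices of the cycle data and of $h_n,\phi_n,c_n$ modulo $L$. Suppose that $k^{n-1}$ and $k^n$ lie within $2r_0$ of $(P_{n-2},0)$ and $(P_{n-1},0)$, with $y$-components $O(\varepsilon)$. This holds for $n=2$. Then $x^n=(z,y)$ lies within $4r_0$ of $(X_n,0)$, and $y=O(\varepsilon)$.

Let $h_n\le\alpha\le\sigma$. For small $\varepsilon$, (3.3) shows that $p(\alpha)=(z',0)$, and that $\|p(\alpha)-x^n\|$ has a bound independent of $K$. The $y$-component of $\nabla f(p(\alpha))-\nabla f(x^n)$ is $K(\Phi(z')-c_n)+O(\varepsilon)$. We can therefore fix $K$ so large that (1.2) fails whenever $z'\notin\operatorname{supp}\phi_n$.

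For $\alpha=h_n$, (3.2) gives

$$\|z-h_n\nabla_zf(x^n)-P_n-b_n\|\le4r_0+\varrho/4+O(\varepsilon)\le\varrho.$$

Thus $p(h_n)=(P_n,0)$ by (3.1). This trial passes the test, since (i), (3.2) and (3.3) yield

$$h_n\|\nabla f(p(h_n))-\nabla f(x^n)\|\le\|a_n\|+\varrho\le\delta(\|X_n-P_n\|-4r_0)\le\delta\|p(h_n)-x^n\|.$$

Hence $\alpha_n\ge h_n$, and the accepted point has $z'\in\operatorname{supp}\phi_n$. Also $\|p^n-x^n\|\ge\|p(h_n)-x^n\|\ge16r_0$, which excludes $z'\in X_n+6r_0\mathbb B$. So $\|z'-P_n\|\le r_0$, and (3.4) continues the induction with the same constants.

The iterates therefore visit $L$ disjoint closed balls in cyclic order and do not converge. Finally, $\alpha_n\ge h_1=\sigma q^L$ and $q\ge c\eta/D^2$. □

**Proof of Theorem 2.4.** By enlarging $C$, we may assume that $d$ is large, since otherwise the range of $\beta$ is empty. Take $M=\lfloor c'd^{1/3}\rfloor$, with $c'=c'(\delta)$ so small that the cycle of Lemma 3.2 fits in $\mathbb R^{d-2}$. For large $C$, we have $\beta\ge\tau+C_1M^{-2}$. Lemma 3.3 then gives a nonconvergent run with $\log(\sigma/\inf_n\alpha_n)=O(d^{4/3}\log d)$, which is at most $d^2$ for large $d$. □

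Both arguments also apply to the algorithm of Alvarez and Attouch.

**Corollary 3.4.** *Consider the iteration $k^{n+1}=\operatorname{prox}_{\alpha_ng}(k^n+\beta(k^n-k^{n-1}))$ in $\mathbb R^d$. Here $g$ is proper, convex and lower semicontinuous with a minimizer, $\inf_n\alpha_n>0$, and $k^0,k^1$ are arbitrary. There are absolute constants $c,C>0$ such that:*

(1) *if $0\le\beta\le\frac13+cd^{-4/3}$, every such sequence converges to a minimizer;*

(2) *if $\frac13+Cd^{-2/3}\le\beta\le\frac12$, some such sequence is periodic and nonconstant.*

**Proof.** For (1), use Section 2 with $f=0$, $\delta=0$, $\tau=1/3$, $\mu_n=0$ and $r^n=p^n=k^{n+1}$. Then $s_n,e_n,q_n,\Gamma_n$ vanish, and (2.1)–(2.5) remain valid. Take $\Lambda=d$ and omit Step 5, which is the only place where an upper bound on $\alpha_n$ is used.

For (2), carry out Lemmas 3.1 and 3.2 with $\delta=0$, omitting condition (i). Then $a_n=0$. Condition (ii) still holds, because the height of $b_n$ is $-s$ for $1\le n\le N$. For any sufficiently small $q>0$, (3.1) gives $\operatorname{prox}_{h_ng_0}(X_n)=P_n$, and $0$ minimizes $g_0$. Start from $(k^0,k^1)=(P_{L-1},P_L)$ and repeat the steps $h_1,\dots,h_L$. □

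## 4 Conclusion

For Lipschitz gradients and $\rho\le3/5$, the algorithm of [1] tolerates constant inertia strictly above $\tau$ in every finite dimension. For large $d$, the excess is at least $cd^{-4/3}$ and at most $Cd^{-2/3}$. These results cover the values $\delta=\rho=0.4$ used in [1], for which $\tau=(\sqrt{65}-7)/8\approx0.133$.

The excess equals $d^{-2/3+o(1)}$ when the allowed backtracking factor lies between $\exp(d^2)$ and $\exp\exp(d^{o(1)})$. We have not proved that the exponent is $2/3$ for unrestricted backtracking. The loss comes from summing (2.13) over $O(d)$ scales. Our convergence theorem also leaves open the range $3/5<\rho<1$.
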